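\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\sP}{\mathscr P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bQ}{\mathbb Q}
\DeclareMathOperator{\lev}{lev}

\begin{document}

\title{On infinite solutions of the distributional Bellman equation:\\
a sharp threshold for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gerstenberg, Neininger and Spiegel proved that a logarithmic moment of the rewards decides whether the distributional Bellman equation can be solved in probability measures. The solution is then unique and attracts all iterates. We determine how far these conclusions extend beyond the logarithmic moment when locally finite measures are admitted as solutions.

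For a finite irreducible chain with discount factor $\gamma$, existence and convergence of the normalized iterates hold for all reward distributions. Uniqueness up to a factor holds if the stationary reward satisfies $\bP[|R|>\gamma^{-t}]\le 2/t$ for large $t$. The constant $2$ is optimal: we give an exact integral test for the admissible bounds, and whenever it fails we construct an equation with a continuum of linearly independent solutions. For a single state, this gives a ratio limit theorem for every contractive autoregressive process of order one on the line, and a phase transition inside the transient regime.
\end{abstract}

\noindent\textbf{Keywords:} distributional Bellman equation; divergent perpetuity; invariant Radon measure; ratio limit theorem; autoregressive process; super-heavy tails\\
\textbf{AMS subject classifications:} Primary: 60H25, 60E05, Secondary: 60J05, 90C40

\section{Introduction}

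An agent that follows a stationary policy in a finite Markov decision process generates a Markov chain of states and a sequence of real rewards $X_0,X_1,\dots$. For a discount factor $\gamma\in(0,1)$, distributional reinforcement learning \cite{BDM,BDR} studies the laws of the return $\sum_t\gamma^tX_t$, one for each starting state. These laws form a fixed point of the distributional Bellman operator $\cT$, which is recalled in Section~\ref{sec:notation}.

Let $R_i$ be the reward received in state $i\in[d]=\{1,\dots,d\}$, and let $\sP(\bR)$ be the set of probability measures on $\bR$. Gerstenberg, Neininger and Spiegel \cite[Theorem~2]{GNS} proved that $\cT$ has a fixed point in $\sP(\bR)^d$ if and only if
\begin{equation}\label{eq:logmoment}
\bE[\log^+|R_i|]<\infty\quad\text{for every essential state } i .
\end{equation}
In that case the fixed point is unique, and it is the weak limit of the iterates $\cT^{n}\nu$ for every $\nu\in\sP(\bR)^d$.

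For probability measures this cannot be improved. It leaves open whether the equation itself breaks down when \eqref{eq:logmoment} fails, or only the normalization of its solution to mass one. The operator $\cT$ is linear and acts on arbitrary measures. We call a non-zero fixed point whose components are finite on compact sets a \emph{Radon solution}, and we ask how far existence, convergence and uniqueness extend in this class.

Suppose that the chain of states is irreducible with stationary distribution $\pi$, and put
\begin{equation}\label{eq:lambda}
\lambda(t)=\sum_{i=1}^d\pi_i\,\bP\big[|R_i|>\gamma^{-t}\big].
\end{equation}
Condition \eqref{eq:logmoment} says that $\int_0^\infty\lambda(t)\,dt<\infty$. A short form of our answer is the following.

\begin{theorem}\label{thm:short}
Fix $\gamma\in(0,1)$ and an irreducible transition matrix on $[d]$.
\begin{itemize}
\item[(i)] For all reward distributions there is a Radon solution to which the iterates $\cT^n\nu$, $\nu\in\sP(\bR)^d$, converge vaguely after division by constants that do not depend on $\nu$.
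\item[(ii)] If $\lambda(t)\le 2/t$ for all large $t$, the Radon solution is unique up to a constant factor.
\item[(iii)] For every $c>2$ there are reward distributions with $\lambda(t)\le c/t$ for all large $t$ and a continuum of linearly independent Radon solutions.
\end{itemize}
\end{theorem}

The three parts follow from Theorems~\ref{thm:existence}, \ref{thm:unique} and \ref{thm:example} in Section~\ref{sec:results}. The last two of these also locate the boundary between (ii) and (iii) exactly. Earlier work is discussed in the remarks there and in Section~\ref{sec:ar}. The known theory of Radon solutions, for $d=1$, rests on the recurrence of an associated autoregressive process. For non-negative rewards recurrence ends at $\lambda(t)\approx1/t$, so the threshold $2/t$ lies well inside the transient regime. All proofs are in Section~\ref{sec:proofs}.

\subsection{Notations}\label{sec:notation}

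We use the setting of \cite{GNS}, which covers both states and state-action pairs. For $i\in[d]$ let $(R_i,J_i)$ be a random pair in $\bR\times[d]$, consisting of the reward and the next state. Put $p_{ij}=\bP[J_i=j]$ and $\mu_{ij}=\cL(R_i\mid J_i=j)$, with $\mu_{ij}=\delta_0$ if $p_{ij}=0$. \emph{The matrix $P=(p_{ij})$ is assumed irreducible throughout.} It may be periodic. The entries of $P^n$ are denoted by $p_{ij}^{(n)}$.

Write $\zeta(f)=\int f\,d\zeta$, and let $C_c^+$ be the set of non-negative continuous functions on $\bR$ with compact support. Vague convergence means convergence of the integrals of all $f\in C_c^+$. For a vector $\eta=(\eta_1,\dots,\eta_d)$ of measures on $\bR$, the distributional Bellman operator is given by
\begin{equation}\label{eq:operator}
(\cT\eta)_i(f)=\sum_{j=1}^dp_{ij}\iint f(r+\gamma x)\,\eta_j(dx)\,\mu_{ij}(dr).
\end{equation}
A fixed point satisfies $\eta_i(\bR)=\sum_jp_{ij}\eta_j(\bR)$. By irreducibility, all its components therefore have the same total mass in $[0,\infty]$. In particular, no component of a Radon solution vanishes.

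Under $\bP_i$ let $(I_t)_{t\ge0}$ be a Markov chain with transition matrix $P$ and $I_0=i$. Given this chain, let the $X_t$ be independent with laws $\mu_{I_tI_{t+1}}$. With $S_n=\sum_{t<n}\gamma^tX_t$ we have
\begin{equation}\label{eq:iterates}
(\cT^n\nu)_i(f)=\sum_{j=1}^d\int\bE_i\big[f(S_n+\gamma^nx);\,I_n=j\big]\,\nu_j(dx).
\end{equation}

\section{Results}\label{sec:results}

Existence and convergence need no assumption on the rewards.

\begin{theorem}\label{thm:existence}
There are numbers $a_n>0$ with $a_{n+1}/a_n\to1$ and a Radon solution $\eta^*$ such that
\[
a_n^{-1}(\cT^n\nu)_i\longrightarrow\eta_i^*\quad\text{vaguely, for all }\nu\in\sP(\bR)^d\text{ and }i\in[d].
\]
The measures $\eta^*_i$ are finite if and only if \eqref{eq:logmoment} holds.
\end{theorem}

\begin{remark}
The solution $\eta^*$ takes over the role of the return distribution. If $B$ is a bounded interval with $\eta_i^*(B)>0$ and $\eta^*_i(\partial B)=0$, then
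\[
\bP_i[S_n\in\cdot\mid S_n\in B]\longrightarrow\eta_i^*(\,\cdot\cap B)/\eta_i^*(B)\quad\text{weakly}.
\]
Thus the conditional laws of the $n$-step return converge even when the return itself diverges.
\end{remark}

\begin{remark}
Criteria for the convergence of perpetuities go back to \cite{Ver,GM}, and to \cite{AB} in a Markovian environment. For divergent perpetuities, \cite{BI} proves limit theorems on the scale of $\log|S_n|$, whereas Theorem~\ref{thm:existence} concerns bounded windows.

For $d=1$ and $R_1\ge0$ the convergence of the normalized laws of $S_n$ is elementary. With $\varphi(s)=\bE[e^{-sR_1}]$, the Laplace transforms $\prod_{t<n}\varphi(\gamma^ts)/\varphi(\gamma^t)$ are monotone in $n$ and telescope when $s$ is a power of $\gamma$. The difficulty in general is that $S_n$ may be small because very large rewards of opposite signs cancel.
\end{remark}

To describe the range of uniqueness, let $c:[1,\infty)\to[2,\infty)$ be non-increasing. We consider the tail bound
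\begin{equation}\label{eq:tail}
\lambda(t)\le\frac{c(t)}t\quad\text{for all large }t
\end{equation}
and the integral condition
\begin{equation}\label{eq:test}
\int_1^\infty\frac{c(t)-2}{t}\,dt<\infty .
\end{equation}

\begin{theorem}\label{thm:unique}
If \eqref{eq:tail} and \eqref{eq:test} hold, then every Radon solution is a constant multiple of $\eta^*$.
\end{theorem}

No condition is imposed here on the growth or the support of the solution. The next result shows that \eqref{eq:test} cannot be weakened, for any chain or any discount factor.

\begin{theorem}\label{thm:example}
Suppose that \eqref{eq:test} fails. For every $\gamma$ and every $P$ there is a reward distribution, the same for all transitions, such that \eqref{eq:tail} holds and $\cT$ has a continuum of linearly independent Radon solutions. This distribution can be chosen on $(0,\infty)$. Alternatively, it can be chosen with a smooth, strictly positive density on $\bR$.
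\end{theorem}

\begin{example}
The bound $\lambda(t)\le 2/t+1/(t(\log t)^{\alpha})$ for large $t$, where $\alpha>0$, guarantees uniqueness if and only if $\alpha>1$.
\end{example}

\begin{remark}
Here is a heuristic for the constant $2$. Let $\lambda(t)=c/t$ with a constant $c>1$, so that $a_n$ is of order $n^{-c}$. Place a unit mass at distance $\gamma^{-N}$ from the origin and iterate $\cT$. Contraction brings it back after $N$ steps, and the total mass that then visits a bounded set is of order $\sum_{n\ge N}n^{-c}\asymp N^{1-c}$. This is the order of the return probability computed in \cite[Section~3.1]{DHKW} for the recursion with maxima in place of sums.

The mass can also come back at once, by meeting a reward of the same size and the opposite sign. The tail bound allows this to have probability of order $1/N$. The second route can therefore dominate when $c>2$. The solutions in Theorem~\ref{thm:example} carry mass in from infinity along infinite sequences of such cancellations.
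\end{remark}

\begin{remark}
Theorems~\ref{thm:unique} and \ref{thm:example} decide which bounds \eqref{eq:tail} force uniqueness. We do not claim that every reward distribution beyond the threshold has several solutions.

Irreducibility is needed for uniqueness even if all rewards vanish. Let state $2$ be absorbing and let $p_{11}=\gamma^a$ with $a>0$. Then both $(\delta_0,\delta_0)$ and $(|x|^{a-1}dx,\,0)$ are fixed points.
\end{remark}

\subsection{Connection to autoregressive processes}\label{sec:ar}

For $d=1$, the Radon solutions are the invariant Radon measures of the Markov chain $Z_{n+1}=\gamma Z_n+X_n$. A recurrent, locally contractive chain has exactly one such measure up to a factor. This is due to Benda, see \cite[Theorem~2.13]{PW} and \cite[Lemma~2.2]{ABI}, and builds on the work of Babillot, Bougerol and Elie \cite{BBE} on critical affine recursions. See \cite{ABP} for recent progress on local contraction. To our knowledge this is the closest earlier result on Radon solutions.

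For non-negative innovations, Kellerer \cite{Kel} showed that $(Z_n)$ is recurrent if $\limsup t\lambda(t)<1$ and transient if $\liminf t\lambda(t)>1$; see also \cite{ZG} and \cite[Proposition~4.3]{ABI}. An exact criterion is given by Zerner \cite{Zer}. For example, let $X_0\ge0$ and $\lambda(t)=c/t$ for large $t$. The recurrent theory gives existence and uniqueness for $c\le1$. Our results give existence for all $c$ and uniqueness for $c\le2$.

In this language, Theorem~\ref{thm:existence} is the strong ratio limit theorem
\[
\frac{\bE[f(Z_{n+k})\mid Z_0=x]}{\bE[g(Z_n)\mid Z_0=y]}\longrightarrow\frac{\eta^*(f)}{\eta^*(g)}
\qquad(x,y\in\bR,\ k\in\bZ,\ f,g\in C_c^+,\ \eta^*(g)>0).
\]
It holds for every law of the innovations, whether the chain is recurrent or transient.

Several ideas in the proofs come from elsewhere. Cancellations are controlled by counting trees, as in cluster expansions. Convergence is proved by exchanging pieces of two independent copies, in the spirit of the switching argument of \cite{GHS} and of disagreement percolation \cite{vdB}. The first-entrance decomposition used for uniqueness is standard in the potential theory of Markov chains. The link between invariant measures of transient chains and paths from infinity goes back to Harris \cite{Har}.

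\section{Proofs}\label{sec:proofs}

The letter $C$ denotes positive constants that may change from line to line. We begin with two deterministic lemmas on cancellation.

For a finite non-empty family $(z_v)_{v\in V}$ of real numbers and $B\subseteq V$, write $z(B)=\sum_{v\in B}z_v$. For an integer $s\ge|V|$, call the family an \emph{$s$-cluster} if
\[
|z(B)|>2^{-s}|z(V)|\quad\text{for all }\emptyset\ne B\subsetneq V .
\]
A \emph{cluster} is a $|V|$-cluster. A single number is a cluster. An $s$-cluster is also an $s'$-cluster for $s'\ge s$, and it remains an $s$-cluster if some of its terms are replaced by their sum.

\begin{lemma}\label{lem:partition}
Every finite family $(z_v)_{v\in V}$ can be partitioned into clusters $A_1,\dots,A_r$ such that $\sum_j|z(A_j)|\le3|z(V)|$.
\end{lemma}

\begin{proof}
We use induction on $k=|V|$, with $3$ replaced by $\prod_{l=2}^k(1+2^{1-l})\le e$. If $V$ is a cluster there is nothing to prove. Otherwise some $\emptyset\neq B\subsetneq V$ has $|z(B)|\le2^{-k}|z(V)|$. Then $|z(B)|+|z(V\setminus B)|\le(1+2^{1-k})|z(V)|$, and we apply the induction hypothesis to $B$ and $V\setminus B$.
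\end{proof}

\begin{lemma}\label{lem:count}
There is $D=D(\gamma)\ge1$ such that, for all integers $1\le k<s$, all $x\in\bR$ and every finite measure $\mu$ on $\bR$,
\[
\sum_{t_1<\dots<t_k}\mu^{\otimes k}\big\{y:\ (x,\gamma^{t_1}y_1,\dots,\gamma^{t_k}y_k)\text{ is an $s$-cluster}\big\}\le D^s\mu(\bR)^k ,
\]
where the sum runs over integers.
\end{lemma}

\begin{proof}
By symmetry it suffices to show that, for fixed $y$, at most $D^sk!$ vectors $t\in\bZ^k$ give an $s$-cluster. Put $y_0=x$ and $t_0=0$. We encode each such $t$ by a binary tree with leaves $0,\dots,k$ and an integer at each of its $k$ inner nodes. Note that all non-empty proper subsums of an $s$-cluster are non-zero.

Start with the $k+1$ terms as separate blocks. As long as there are two blocks whose sums differ in absolute value by a factor of at most $3$, merge them. This ends with blocks whose sums $w_1,\dots,w_r$ satisfy $|w_{j+1}|<|w_j|/3$. If $r\ge2$, put $u_j=w_j+\dots+w_r$, so that $1/2\le|u_j|/|w_j|\le3/2$. For $j=r-1,\dots,1$, merge block $j$ with the union of the later blocks. In these mergers $|w_j|\ge|u_{j+1}|$, and the cluster property gives
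\[
\prod_{j<r}\frac{|w_j|}{|u_{j+1}|}\le2^{r-1}\frac{|w_1|}{|w_r|}\le2^r\frac{|u_1|}{|w_r|}\le2^{r+s}.
\]
Hence the product, over all $k$ mergers, of the ratio of the larger to the smaller absolute sum is at most $3^k2^{r+s}\le12^s$.

The mergers define a binary tree; order the two children of each node arbitrarily. Let $\lev(w)=\lfloor\log|w|/\log(1/\gamma)\rfloor$. At each inner node, record the difference $\Delta$ between the values of $\lev$ at the sums of its two children. The bound just proved gives $\sum|\Delta|\le bs$ for an integer $b=b(\gamma)$.

These data determine $t$. Indeed, suppose that the differences of the $t_a$ are known within each child of some node, and pick leaves $a,a'$ in the two children. The sums of the children are $\gamma^{t_a}w$ and $\gamma^{t_{a'}}w'$ with known $w,w'\neq0$. So $\Delta=\lev(w)-\lev(w')-t_a+t_{a'}$ determines $t_a-t_{a'}$. At the root all differences are known, and $t_0=0$.

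There are $(2k)!/k!\le4^kk!$ ordered binary trees with $k+1$ labelled leaves. There are at most $2^k\binom{bs+k}{k}\le2^{(b+2)s}$ choices of the integers. So $D=2^{b+4}$ will do.
\end{proof}

\subsection{Existence and convergence: Proof of Theorem~\ref{thm:existence}}

Put $\bar\mu=\sum_{i,j}\mu_{ij}$ and $\varepsilon(K)=\bar\mu\{r:|r|>K\}$. Consider the concentration function
\[
q_n=\max_i\sup_{x\in\bR}\bP_i[|S_n-x|\le1]>0 .
\]
We often use that $\bP_i[|S_n-x|\le h]\le\lceil h\rceil q_n$ for $h>0$. The first proposition shows that the most likely values of $S_n$ stay near the origin, however heavy the tails are.

\begin{proposition}\label{prop:mode}
Let $K_0\ge1$ satisfy $\varepsilon(K_0)\le1/(4D)$. There is $C_0=C_0(\gamma,K_0)$ such that, for all $i$, $n$ and $K\ge K_0$,
\begin{equation}\label{eq:far}
\bP_i[|S_n-x|\le1]\le C_0\,\varepsilon(K)\,q_n\qquad\text{if }|x|\ge7K/(1-\gamma).
\end{equation}
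Consequently there is $h_0\ge1$ with
\begin{equation}\label{eq:mode}
q_n\le\max_i\bP_i[|S_n|\le h_0]\qquad\text{for all }n.
\end{equation}
For fixed $\gamma$, the same $h_0$ works for all models in which $\varepsilon(\cdot)$ is bounded by a given function tending to zero.
\end{proposition}

\begin{proof}
Suppose that $|S_n-x|\le1$. Consider the family consisting of $-x$ and of the terms $\gamma^tX_t$ with $t<n$ and $|X_t|>K$. Its sum has absolute value at most $2K/(1-\gamma)$. In the partition from Lemma~\ref{lem:partition}, the cluster containing $-x$ thus has absolute sum at most $6K/(1-\gamma)<|x|$. So it contains $k\ge1$ further terms, at times $T=\{t_1<\dots<t_k\}$.

Let $S_n^T$ be $S_n$ with the times in $T$ omitted. Given the chain, the rewards are independent and their laws are bounded by $\bar\mu$. Hence the left side of \eqref{eq:far} is at most
\[
\sum_{k\ge1}\sum_{|T|=k}\bar\mu^{\otimes k}\big\{y:\min_j|y_j|>K,\ (-x,(\gamma^{t_j}y_j)_j)\text{ is a cluster}\big\}\cdot\sup_u\bP_i[|S_n^T-u|\le1].
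\]
Given the chain and $S_n^T$, the probability that $|X_t|\le K_0$ for all $t\in T$ is at least $2^{-k}$. With $h_1=\lceil1+K_0/(1-\gamma)\rceil$, this gives
\[
\bP_i[|S_n^T-u|\le1]\le2^k\,\bP_i[|S_n-u|\le h_1]\le2^kh_1q_n .
\]
By Lemma~\ref{lem:count}, the whole sum is at most
\[
h_1q_n\sum_{k\ge1}2^kD^{k+1}\varepsilon(K)^k\le4D^2h_1\varepsilon(K)q_n .
\]
This proves \eqref{eq:far}. For \eqref{eq:mode}, choose $K\ge K_0$ with $C_0\varepsilon(K)\le1/2$ and put $h_0=1+7K/(1-\gamma)$.
\end{proof}

The second proposition shows that the laws of $S_n$ at two large times are locally almost proportional.

\begin{proposition}\label{prop:switch}
For $i\in[d]$ and $f,g\in C_c^+$, as $\min(m,n)\to\infty$,
\[
\bE_i[f(S_n)]\,\bE_i[g(S_m)]-\bE_i[g(S_n)]\,\bE_i[f(S_m)]=o(q_nq_m).
\]
\end{proposition}

\begin{proof}
Let $m\le n$, and let $f,g$ vanish outside $[-h,h]$. Under $\bP$, take two independent copies $(I,X)$ and $(I',X')$ of the process, both started in $i$. Put $S=S_n$ and $S'=S'_m$.

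The finite chain $(I,I')$ has the stationary law $\pi\otimes\pi$, which has full support. Hence $(i,i)$ is recurrent, and the return time $\tau$ to it has an exponential moment. The set $\cR=\{t:I_t=I'_t=i\}$ cuts the pair of processes, rewards included, into independent and identically distributed excursions. To \emph{switch} an excursion means to exchange the two copies within it. This preserves its length and its law.

For $t\in\cR$ let $e_t$ be the excursion that starts at $t$, let $\tau_t$ be its length, and put
\[
Y_t=\sum_{u<\tau_t}\gamma^u\big(X_{t+u}1_{\{t+u<n\}}-X'_{t+u}1_{\{t+u<m\}}\big).
\]
For $t\notin\cR$ put $\tau_t=Y_t=0$. Then $S-S'=\sum_t\gamma^tY_t$, and $Y_t=0$ for $t\ge n$. We work with the finite measure
\[
\bQ=(q_nq_m)^{-1}\,\bP\big[\,\cdot\,\cap\{|S|\le h,\ |S'|\le h\}\big].
\]

\emph{Step 1: Domination.} We claim that there are a constant $C$ and a finite measure $\chi$ on $\bN\times\bR$, where $\bN=\{1,2,\dots\}$, such that for all $m\le n$, all $k$ and all $t_1<\dots<t_k$,
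\begin{equation}\label{eq:dom}
\bQ\big[(\tau_{t_j},Y_{t_j})_{j\le k}\in\cdot\,\big]\le C\chi^{\otimes k}\quad\text{on }(\bN\times\bR)^k .
\end{equation}

Choose $\theta\in(0,1)$ with $\bE[(\tau+1)^2\theta^{-2\tau}]<\infty$, and choose $K_1$ with $\varepsilon(K_1)\le1-\theta$. Since $P$ is finite and irreducible, the positive entries of all its powers are bounded below by some $\beta>0$. Let $H_l$ be the event that both copies are in $i$ at time $l$ and that the first $l$ rewards of each lie in $[-K_1,K_1]$. If $\bP[\tau=l]>0$, then $\bP[H_l]\ge\beta^2\theta^{2l}$.

Fix possible lengths $l_1,\dots,l_k$ for which the intervals $[t_j,t_j+l_j)$ are disjoint. On the $k+1$ complementary time intervals, run independent pieces of the pair process, each started in $(i,i)$. Let $\Xi$ be the joint law of their total contributions to $S$ and $S'$, restricted to the event that the first $k$ pieces end in $(i,i)$. By the Markov property, for excursions $\xi_j$ of lengths $l_j$,
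\[
\bP\big[t_j\in\cR,\ e_{t_j}\in d\xi_j\text{ for all }j,\ |S|\le h,\ |S'|\le h\big]=\Xi(U\times U')\prod_j\bP[e_0\in d\xi_j],
\]
where $U,U'$ are intervals of length $2h$ that depend on the $\xi_j$.

Now require the shifted event $H_{l_j}$ on the $j$-th time interval instead. Together, these intervals then contribute at most $K_1/(1-\gamma)$ in absolute value to each of $S$ and $S'$. Enlarge $U,U'$ by this amount on both sides to get $U_+,U'_+$. The Markov property and the independence of $S$ and $S'$ give
\[
\Xi(U\times U')\prod_j\beta^2\theta^{2l_j}\le\bP[S\in U_+,\ S'\in U'_+]\le Cq_nq_m .
\]
Finally, whatever $t,m,n$ are, for $t\in\cR$ the number $Y_t$ is one of the values $y_{ab}(e_t)$ with $0\le a,b\le\tau_t$, where
$y_{ab}(e_0)=\sum_{u<a}\gamma^uX_u-\sum_{u<b}\gamma^uX'_u$. So \eqref{eq:dom} holds with
\[
\chi=\beta^{-2}\,\bE\Big[\theta^{-2\tau}\sum_{a,b=0}^{\tau}\delta_{(\tau,\,y_{ab}(e_0))}\Big].
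\]
Let $\mu$ be the second marginal of $\chi$. It is symmetric, since switching turns $y_{ab}$ into $-y_{ba}$.

\emph{Step 2: The excursions to be switched.} Fix $\delta\in(0,1)$. Choose $K$ such that the restriction $\mu_K$ of $\mu$ to $\{|y|>K\}$ has mass $\kappa\le1/(18D^2)$. Choose $L\in\bN$ with $K\gamma^L/(1-\gamma)\le\delta$. We use the following terms.
\begin{itemize}
\item A \emph{mark} is a time $t\ge L$ with $|Y_t|>K$.
\item An \emph{anchor} is a number $x+\sum_{t<L}\pm\gamma^tY_t$, with arbitrary signs, $x\in\delta\bZ$ and $|x|\le2h+1$.
\item A non-empty set $A$ of marks is \emph{linked} if $(\pm\gamma^tY_t)_{t\in A}$ is a cluster for some choice of signs. It is \emph{rooted} if such a family together with some anchor is a cluster.
\end{itemize}
Let $\cC$ be the smallest set of marks that contains every rooted set, and contains every linked set that it meets. Put $T=(\cR\cap[0,L))\cup\cC$. This set depends only on $\cR$ and $(|Y_t|)_t$. We claim that
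\begin{equation}\label{eq:rest}
\Big|\sum_{t\notin T}\gamma^tY_t\Big|\le7\delta\qquad\text{if }|S|\le h\text{ and }|S'|\le h .
\end{equation}
Choose $x\in\delta\bZ$ with $|x+S-S'|\le\delta$. The anchor $x+\sum_{t<L}\gamma^tY_t$ and the terms $\gamma^tY_t$ at the marks form a family of absolute sum at most $2\delta$. Partition it by Lemma~\ref{lem:partition}. The marks in the cluster of the anchor belong to $\cC$. Each other cluster is contained in $\cC$ or disjoint from it. So the marks outside $\cC$ form a union of clusters and contribute at most $6\delta$. The times $t\ge L$ that are not marks contribute at most $\delta$. This proves \eqref{eq:rest}.

\emph{Step 3: These excursions end early.} Let $F$ be the event that $t+\tau_t\le m$ for all $t\in T$. We show that $\bQ[F^c]\to0$ as $m\to\infty$, uniformly in $n\ge m$.

If $t\in\cC$, there is a sequence $A_1,\dots,A_r$ in which $A_1$ is rooted, the other sets are linked, consecutive sets meet, and $t\in A_r$. Take $r$ minimal. Then non-consecutive sets are disjoint. The sets $W_1=A_1$ and $W_j=A_j\setminus A_{j-1}$ are therefore disjoint and non-empty, with $A_j\cap A_{j-1}\subseteq W_{j-1}$ and $t\in W_r$. Put $k_j=|W_j|$ and $k_0=1$. After replacing the terms in $A_j\cap A_{j-1}$ by their sum, we find that
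\begin{equation}\label{eq:chain}
\big(x_j,(\pm\gamma^uY_u)_{u\in W_j}\big)\text{ is a $(k_{j-1}+k_j)$-cluster for some signs},\qquad j=1,\dots,r.
\end{equation}
Here $x_1$ is an anchor. For $j\ge2$, the number $x_j$ is one of the at most $3^{k_{j-1}}$ signed subsums of $(\gamma^uY_u)_{u\in W_{j-1}}$.

For $x\in\bR$, define $\Phi_M(x)$ as follows. Take the product measure, with factors $\mu_K$, of the set of values $(Y_u)_{u\in W_1\cup\dots\cup W_r}$ for which \eqref{eq:chain} holds with $x_1=x$ and some such $x_2,\dots,x_r$. Sum it over all $r$ and all disjoint, finite, non-empty sets of times $W_1,\dots,W_r$ with $\max W_r\ge M$. We apply Lemma~\ref{lem:count} to $W_r,W_{r-1},\dots,W_1$ in turn, with a factor $2^{k_j}$ for the signs. This gives
\[
\Phi_0(x)\le\sum_{r\ge1}\sum_{k_1,\dots,k_r\ge1}\prod_{j=1}^r3^{k_{j-1}}D^{k_{j-1}+k_j}(2\kappa)^{k_j}
\le3D\sum_{r\ge1}\Big(\sum_{k\ge1}(6D^2\kappa)^k\Big)^r\le3D .
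\]
Hence $\Phi_M(x)\le3D$, and $\Phi_M(x)\to0$ as $M\to\infty$ for each $x$. Splitting according to the set $\cR\cap[0,L)$ and using \eqref{eq:dom}, we get
\[
\bQ\big[\cC\not\subseteq[0,M)\big]\le C\int\sum_{x}\Phi_M(x)\;(\delta_0+\mu)^{\otimes L}(dy).
\]
The sum runs over the boundedly many anchors formed from $y_0,\dots,y_{L-1}$. The right side does not depend on $m,n$, and it tends to zero as $M\to\infty$ by dominated convergence. For $M\ge L$, another application of \eqref{eq:dom} gives
\[
\bQ[F^c]\le\bQ\big[\cC\not\subseteq[0,M)\big]+CM\,\chi\big(\{l:l>m-M\}\times\bR\big).
\]
Let $m\to\infty$ and then $M\to\infty$.

\emph{Step 4: Switching.} On $F$, let $\Psi$ switch all excursions $e_t$ with $t\in T$. These end by time $m$, so $\Psi$ changes $Y_t$ to $-Y_t$ for $t\in T$. It leaves $\cR$ and the other $Y_t$ unchanged. It therefore preserves $T$ and $F$. For each fixed finite set $T_0$, switching the excursions that start in $T_0$ is a measure-preserving involution, and it maps $F\cap\{T=T_0\}$ to itself. Hence $\Psi$ preserves the restriction of $\bP$ to $F$. Moreover,
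\[
S\circ\Psi=S'+\sum_{t\notin T}\gamma^tY_t,\qquad S'\circ\Psi=S-\sum_{t\notin T}\gamma^tY_t .
\]
Put $f^\delta(x)=\max_{|u|\le7\delta}f(x+u)$, and define $g^\delta$ in the same way. By \eqref{eq:rest}, we have $f(S)g(S')\le f^\delta(S'\circ\Psi)\,g^\delta(S\circ\Psi)$ on $F$. Step 3 now gives
\[
\bE[f(S)g(S')]\le\bE[f^\delta(S')g^\delta(S)]+o(q_nq_m).
\]
Replacing $f^\delta,g^\delta$ by $f,g$ changes the right side by at most $Cq_nq_m(\|f^\delta-f\|_\infty+\|g^\delta-g\|_\infty)$, with $C$ independent of $\delta$. Letting $\delta\to0$ proves one inequality. Exchanging $f$ and $g$ proves the other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $f\in C_c^+$ have modulus of continuity $\omega_f$. The function $f(\cdot+u)-f$ is supported in two intervals of fixed length, so
\begin{equation}\label{eq:shift}
\bE_i|f(S_n+u)-f(S_n)|\le Cq_n\,\omega_f(|u|)\qquad(u\in\bR).
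\end{equation}
Let $G_1,\dots,G_d$ be real random variables independent of the process. Since $\omega_f$ is bounded,
\begin{equation}\label{eq:start}
\bE_i|f(S_n+\gamma^nG_{I_n})-f(S_n)|\le Cq_n\sum_j\bE[\omega_f(\gamma^n|G_j|)]=o(q_n).
\end{equation}
In particular, by the Markov property,
\begin{equation}\label{eq:time}
\bE_i|f(S_{n+L})-f(S_n)|=o(q_n)\qquad\text{for each fixed }L\in\bN .
\end{equation}

Choose $f_0\in C_c^+$ with $f_0\ge1$ on $[-h_0,h_0]$, and put $a_n=\sum_i\bE_i[f_0(S_n)]$. By \eqref{eq:mode} we have $q_n\le a_n\le Cq_n$, and \eqref{eq:time} gives $a_{n+1}/a_n\to1$.

The measures $\zeta^n_i=a_n^{-1}\bP_i[S_n\in\cdot\,]$ give mass at most one to every interval of length two. So the sequence $(\zeta^n)$ is vaguely relatively compact, and each limit point $\zeta$ satisfies $\sum_i\zeta_i(f_0)=1$. The same bound shows that $\int f(r+\gamma x)\,\zeta_j^n(dx)$ is bounded in $r$ and $n$. By dominated convergence in \eqref{eq:operator}, $\cT\zeta^n\to\cT\zeta$ along the subsequence that defines $\zeta$. By \eqref{eq:time}, $\cT\zeta^n-\zeta^n\to0$ vaguely. Thus every limit point is a Radon solution.

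Let $\zeta,\tilde\zeta$ be two limit points. By Proposition~\ref{prop:switch}, $\tilde\zeta_i=s_i\zeta_i$ with numbers $s_i>0$. With $s=\min_is_i$, the vector $\tilde\zeta-s\zeta$ is a non-negative fixed point with a vanishing component, so it is zero. The normalization by $f_0$ gives $s=1$. Hence $\zeta^n$ converges to a Radon solution $\eta^*$. By \eqref{eq:iterates} and \eqref{eq:start}, the same limit is obtained from every $\nu\in\sP(\bR)^d$.

If $\eta^*$ is finite, a multiple of it is a fixed point in $\sP(\bR)^d$, and \eqref{eq:logmoment} holds by \cite[Theorem~2]{GNS}. Conversely, under \eqref{eq:logmoment} that theorem gives weak convergence of $\cT^n\nu$, and $\eta^*$ must be a multiple of the limit.
\end{proof}

\subsection{Uniqueness: Proof of Theorem~\ref{thm:unique}}

We first refine Theorem~\ref{thm:existence} by prescribing the final state.

\begin{lemma}\label{lem:terminal}
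For each $g\in C_c^+$ there are numbers $\delta_n\to0$ such that, for all $i,j$ and $|u|\le\gamma^{n/2}$,
\[
\big|\bE_i[g(S_n+u);I_n=j]-a_np^{(n)}_{ij}\eta_i^*(g)\big|\le\delta_na_np_{ij}^{(n)} .
\]
\end{lemma}

\begin{proof}
The left side vanishes if $p_{ij}^{(n)}=0$, and the positive $p_{ij}^{(n)}$ are bounded away from zero. So it suffices to show that the left side is $o(a_n)$. For fixed $L$, the estimates \eqref{eq:shift} and \eqref{eq:time} and the Markov property give
\[
\bE_i[g(S_n+u);I_n=j]=\bE_i\big[g(S_{n-L})\,p^{(L)}_{I_{n-L},j}\big]+o(a_n),
\]
uniformly in $u$. The possible values $l$ of $I_{n-L}$ lie in one cyclic class, and $p_{ij}^{(n)}$ is an average of the corresponding $p^{(L)}_{lj}$. As $L\to\infty$, the oscillation of $l\mapsto p_{lj}^{(L)}$ on each cyclic class tends to zero. Since $\bE_i[g(S_{n-L})]/a_n\to\eta_i^*(g)$, the claim follows by letting $n\to\infty$ and then $L\to\infty$.
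\end{proof}

Put $\ell(x)=\lceil\log^+|x|/\log(1/\gamma)\rceil$. The next proposition is the only place where the threshold enters. It bounds the mass that arrives early from a distant point by the mass that arrives after the point has been forgotten.

\begin{proposition}\label{prop:green}
Assume \eqref{eq:tail} and \eqref{eq:test}, and let $f\in C_c^+$. There is $C$ such that, for all $i,j$ and all $x$ with $N=\ell(x)$ large enough,
\[
\sum_{n<2N}\bE_i[f(S_n+\gamma^nx)]\le C\sum_{n=2N}^{3N}a_np_{ij}^{(n)} .
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:decay}
(n+1)^2a_n\le C(m+1)^2a_m\qquad\text{for all }0\le n\le m .
\end{equation}
Since all $a_n$ are positive, we may assume that $n$ is large. Put $u_t=t-\sqrt t$, and let $H$ be the event that $|X_t|\le\gamma^{-u_t}$ for $n\le t<m$. On $H$ we have $|S_m-S_n|\le h_2:=\sum_t\gamma^{\sqrt t}<\infty$.

By \eqref{eq:tail}, $\varepsilon(\gamma^{-u_t})=O(1/t)$. Condition on the chain, and use Jensen's inequality together with $\log(1-v)\ge-v-v^2$ for $0\le v\le1/2$. This gives
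\[
\bP[H\mid I_n=j]\ge\exp\Big(-C-\sum_{t=n}^{m-1}\sum_lp_{jl}^{(t-n)}\,\bP[|R_l|>\gamma^{-u_t}]\Big).
\]
The partial sums of the sequence $(p_{jl}^{(t)}-\pi_l)_t$ are bounded, and $\bP[|R_l|>\gamma^{-u_t}]$ is monotone in $t$. By summation by parts, we may replace $p_{jl}^{(t-n)}$ by $\pi_l$ at a bounded cost. By \eqref{eq:tail} and \eqref{eq:test},
\[
\sum_{t=n}^{m-1}\lambda(u_t)\le\sum_{t=n}^{m-1}\Big(\frac2t+\frac C{t^{3/2}}+\frac{c(t/2)-2}{t/2}\Big)\le2\log\frac mn+C .
\]
The Markov property now yields
\[
\bP_i[|S_m|\le h_0+h_2]\ge C^{-1}(n/m)^2\,\bP_i[|S_n|\le h_0].
\]
Maximizing over $i$ and using \eqref{eq:mode} proves \eqref{eq:decay}.

For $n\le N/2$ we have $|\gamma^nx|\ge\gamma^{1-N/2}$. Cover the support of $f$ by intervals of length two, and apply \eqref{eq:far} with $K=\gamma^{-N/3}$. This gives $\bE_i[f(S_n+\gamma^nx)]\le Ca_n/N$. For the remaining $n$ we use the bound $Ca_n$. By \eqref{eq:decay}, the left side in the proposition is at most
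\[
CN^2a_{2N}\Big(\frac1N\sum_{n\le N/2}\frac1{(n+1)^2}+\sum_{n>N/2}\frac1{(n+1)^2}\Big)\le CNa_{2N}.
\]
On the other hand, \eqref{eq:decay} gives $a_n\ge a_{2N}/C$ for $2N\le n\le3N$, and $\sum_{n=2N}^{3N}p_{ij}^{(n)}\sim\pi_jN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
It suffices to prove that every Radon solution $\eta$ dominates a positive multiple of $\eta^*$. Indeed, let $s$ be maximal with $s\eta^*\le\eta$. If $\eta-s\eta^*$ were non-zero, it would be a Radon solution and would dominate a further multiple of $\eta^*$, a contradiction.

Fix $i$, and fix $f\in C_c^+$ with $\eta_i(f)=1$. We regard vectors of measures as measures on $[d]\times\bR$. Let $L$ be a large integer. Let $B=[d]\times[-b,b]$, where $b$ is chosen below and is large enough for $[-b,b]$ to contain the support of $f$. Define
\[
\rho_0=\eta,\qquad\rho_{k+1}=\cT(1_{B^c}\rho_k),\qquad\nu_k=1_B\rho_k .
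\]
Since $\rho_1\le\cT\eta=\rho_0$, both sequences decrease. Induction on $M$ gives $\eta=\rho_M+\sum_{n=1}^M\cT^n\nu_{M-n}$. Hence, for $g\in C_c^+$,
\begin{equation}\label{eq:entrance}
\eta_i(g)\ge\sum_{n=0}^M\int\bE_i[g(S_n+\gamma^nx);I_n=j]\;\nu_{M-n}(dj,dx),
\end{equation}
with equality for $g=f$.

Take $M=3\max(L,\ell(b))$. Call a pair $(n,x)$ \emph{late} if $n\ge2\max(L,\ell(x))$, and \emph{early} otherwise. Put
\[
\Gamma=\sum_{n=0}^M\int1_{\{(n,x)\text{ late}\}}\,a_np_{ij}^{(n)}\,\nu_{M-n}(dj,dx)<\infty .
\]
Late pairs satisfy $|\gamma^nx|\le\gamma^{n/2}$. By Lemma~\ref{lem:terminal}, their contribution to \eqref{eq:entrance} is $\Gamma\cdot(\eta_i^*(g)+o(1))$, where the error tends to zero as $L\to\infty$, uniformly in $b$.

We bound the contribution of the early pairs for $g=f$. First let $\ell(x)=N$ with $L<N\le\ell(b)$. For $n<2N\le n'\le3N$ we have $\nu_{M-n}\le\nu_{M-2N}\le\nu_{M-n'}$. Integrate the inequality of Proposition~\ref{prop:green} against $\nu_{M-2N}$ over $\{\ell(x)=N\}$, and sum over $N$. This shows that these early pairs contribute at most $C\Gamma$, with $C$ independent of $L$ and $b$.

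The early pairs with $\ell(x)\le L$ have $n<2L<M$. They contribute at most
\[
2L\,\|f\|_\infty\;\cT(1_{B^c}\eta)\big([d]\times[-\gamma^{-L},\gamma^{-L}]\big).
\]
Since $\cT\eta=\eta$ is finite on compact sets, this tends to zero as $b\to\infty$ by dominated convergence. Choose $b$ so that it is at most $1/2$.

The equality for $g=f$ now gives $1\le C\Gamma+1/2$. So $\Gamma\ge1/(2C)$, with $C$ independent of $L$. Keeping only the late pairs in \eqref{eq:entrance} and letting $L\to\infty$, we obtain $\eta_i(g)\ge\eta_i^*(g)/(2C)$ for all $g\in C_c^+$. As $i$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Non-uniqueness: Proof of Theorem~\ref{thm:example}}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
It suffices to treat $d=1$. If all transitions have the same reward distribution and $\eta$ solves the one-state equation, then $(\eta,\dots,\eta)$ solves the equation for $P$.

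\emph{Step 1: The rewards.} Put $\bar F(t)=\int_t^\infty c(s)s^{-2}ds$. Since $c\ge2$ is non-increasing,
\begin{equation}\label{eq:Fbar}
\frac2t+\frac{c(2t)-2}{2t}\le\bar F(t)\le\frac{c(t)}t .
\end{equation}
Choose $t_0\ge2$ with $\bar F(t_0)=1$, and let $V$ have density $c(t)/t^2$ on $[t_0,\infty)$. Put $N_0=t_0$, and let $N_1,N_2,\dots$ be integers with $N_k\ge2N_{k-1}$, to be fixed below. Define
\[
\tilde V=\begin{cases}N_k&\text{if }N_k\le V\le(1+2^{-k})N_k\text{ for some }k\ge1,\\ V&\text{otherwise,}\end{cases}
\qquad R=\gamma^{-\tilde V}.
\]
As $\tilde V\le V$, the reward $R$ satisfies \eqref{eq:tail}. Its law has atoms at $r_k=\gamma^{-N_k}$, $k\ge1$, with masses
\[
\alpha_k\ge\int_{N_k}^{(1+2^{-k})N_k}\frac{2\,dt}{t^2}\ge\frac{2^{-k}}{N_k}.
\]
The rest of its law has a density bounded by $C/r$ at the point $r$. Moreover,
\[
\bE[V-\tilde V]\le\sum_{k\ge1}2^{-k}N_k\bar F(N_k)\le c(1).
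\]

Since $0<R\le\gamma^{-V}$, the number $h_0$ in \eqref{eq:mode} can be chosen independently of $(N_k)$. Write $h_0=\gamma^{-s_0}$. By positivity of the rewards,
\[
q_n\le\bP[S_n\le h_0]\le\prod_{t<n}\bP[\tilde V\le t+s_0]
\le\exp\Big(-\int_{s_0}^{n+s_0}\bP[\tilde V>t]\,dt\Big)\le\frac{\psi(n)}{n^2}
\]
for $n\ge1$, where
\[
\psi(u)=u^2\exp\Big(s_0+c(1)-\int_0^u\bP[V>t]\,dt\Big).
\]
The function $\psi$ does not depend on $(N_k)$. By \eqref{eq:Fbar}, it is non-increasing on $[t_0,\infty)$, and it tends to zero because \eqref{eq:test} fails.

We now fix the $N_k$ recursively. Put $r_0=\bar x_0=0$ and $\bar w_0=1$, and let
\[
\bar x_k=(\bar x_{k-1}+r_k)/\gamma,\qquad\bar w_k=2^kN_k\bar w_{k-1}.
\]
Choose $N_k\ge 2N_{k-1}$ so large that
\begin{equation}\label{eq:choice}
\bar x_{k-1}\le\frac{1-\gamma}2\,r_k,\qquad
r_{k-1}<\frac{\sqrt{r_k}}{2N_k},\qquad
\psi(N_k/2)+\frac{N_k^4}{\sqrt{r_k}}\le\frac{4^{-k}}{\bar w_{k-1}} .
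\end{equation}

\emph{Step 2: The solutions.} Let $A=\{k_1<k_2<\cdots\}\subseteq\bN$ be infinite. Put $x_0=0$, $w_0=1$ and
\[
x_j=\frac{x_{j-1}-r_{k_j}}\gamma,\qquad w_j=\frac{w_{j-1}}{\alpha_{k_j}},\qquad
\sigma_j=\bP[\gamma x_j+R\in\cdot\,,\ R\ne r_{k_j}] .
\]
Then $x_j\downarrow-\infty$, and induction gives $|x_j|\le\bar x_{k_j}$ and $w_j\le\bar w_{k_j}$. The reward $r_{k_j}$ moves $x_j$ to $x_{j-1}$, so that
\[
\cT(w_j\delta_{x_j})=w_{j-1}\delta_{x_{j-1}}+w_j\sigma_j .
\]
Applying $\cT$ term by term shows that
\begin{equation}\label{eq:etaA}
\eta^A=\sum_{j\ge1}w_j\delta_{x_j}+\sum_{n\ge0}\cT^n\Big(\delta_0+\sum_{j\ge1}w_j\sigma_j\Big)
\end{equation}
is a fixed point. We have to show that it is finite on $[-h,h]$ for each $h>0$.

The first sum in \eqref{eq:etaA} is locally finite. Since $\sum_nq_n<\infty$, the measure $\delta_0$ and each single $\sigma_j$ contribute a finite amount to the second. It is therefore enough to prove that
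\begin{equation}\label{eq:summable}
w_j\sum_{n\ge0}(\cT^n\sigma_j)([-h,h])\le C2^{-k}\qquad\text{for all large }k=k_j,
\end{equation}
where $C$ may depend on $h$. Note that
\begin{equation}\label{eq:event}
(\cT^n\sigma_j)([-h,h])=\bP\big[|S_{n+1}+\gamma^{n+1}x_j|\le h,\ X_n\ne r_k\big].
\end{equation}
Conditioning on $X_n$ bounds this by $\lceil h\rceil q_n$. Hence the terms with $n>N_k/2$ sum to at most $C\psi(N_k/2)/N_k$.

Now let $n\le N_k/2$, and put $v=\gamma^nr_k\ge\sqrt{r_k}$. By \eqref{eq:choice},
\begin{equation}\label{eq:position}
r_k\le\gamma|x_j|\le\frac{3-\gamma}2\,r_k,\qquad\text{where }\frac{3-\gamma}2<\frac1\gamma .
\end{equation}
For large $k$, the event in \eqref{eq:event} therefore implies $v/2\le S_{n+1}<v/\gamma$. All rewards are positive, so the upper bound forces $X_t<r_k$ for $t<n$, and $X_n<r_k/\gamma\le r_{k+1}$. Since also $X_n\ne r_k$, none of $X_0,\dots,X_n$ is an atom $r_l$ with $l\ge k$. The lower bound gives some $t\le n$ with
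\[
\gamma^tX_t\ge\frac{v}{2(n+1)}\ge\frac{\sqrt{r_k}}{2N_k}>r_{k-1}.
\]
This $X_t$ is thus not an atom at all.

The non-atomic part of the law of $\gamma^tX_t$ also has a density bounded by $C/r$. On the range just found, this density is at most $CN_k/\sqrt{r_k}$. Given the other rewards, $\gamma^tX_t$ must lie in an interval of length $2h$. Summing over $t$ and $n$, the terms with $n\le N_k/2$ contribute at most $CN_k^3/\sqrt{r_k}$.

Altogether, by \eqref{eq:choice}, the left side of \eqref{eq:summable} is at most
\[
C\,2^kN_k\bar w_{k-1}\Big(\frac{\psi(N_k/2)}{N_k}+\frac{N_k^3}{\sqrt{r_k}}\Big)\le C2^{-k}.
\]
So $\eta^A$ is a Radon solution.

\emph{Step 3: Linear independence.} We indicate the dependence on $A$ by superscripts. Let $\zeta$ be a Radon measure with $\cT\zeta\le\zeta$. Then $\zeta(\{x^A_{j-1}\})\ge\alpha_{k_j}\zeta(\{x^A_j\})$, so the limit
\[
\Lambda_A(\zeta)=\lim_{j\to\infty}\zeta(\{x_j^A\})/w_j^A
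\]
exists and is at most $\zeta(\{0\})$. This limit is linear on the span of such measures, and $\Lambda_A(\eta^A)\ge1$.

Let $A'$ be an infinite set with $A\cap A'$ finite. By \eqref{eq:position}, only finitely many of the points $x_j^A$ occur among the points $x_l^{A'}$. For each $J$, the measure $\sum_n\cT^n(\delta_0+\sum_{l\le J}w_l^{A'}\sigma_l^{A'})$ is carried by $[x_J^{A'},\infty)$. The remaining part of $\eta^{A'}$ is
\[
\zeta_J=\sum_{n\ge0}\cT^n\Big(\sum_{l>J}w_l^{A'}\sigma_l^{A'}\Big),
\]
which satisfies $\cT\zeta_J\le\zeta_J$. Therefore $\Lambda_A(\eta^{A'})=\Lambda_A(\zeta_J)\le\zeta_J(\{0\})$. By \eqref{eq:summable}, this tends to zero as $J\to\infty$. So $\Lambda_A(\eta^{A'})=0$.

There is a family of continuum many infinite subsets of $\bN$ with pairwise finite intersections, for example the branches of an infinite binary tree with vertex set $\bN$. The corresponding solutions $\eta^A$ are linearly independent.

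\emph{Step 4: A smooth reward distribution.} Let $Z$ be standard normal and independent of $R$. Let $\phi$ be the centred normal law with variance $1/(1-\gamma^2)$. Then $\phi$ solves the equation with reward $Z$, so $\eta^A*\phi$ solves the equation with reward $R+Z$.

Choose $K$ with $\bP[R\le K]\ge1/2$, and put $h=1+K/(1-\gamma)$. By \eqref{eq:iterates},
\[
\eta^A([-\gamma^{-n},\gamma^{-n}])\le2^n\,\eta^A([-h,h]).
\]
So $\eta^A$ has polynomial growth, and $\eta^A*\phi$ is a Radon measure. Convolution with $\phi$ is injective on tempered distributions, since the Fourier transform of $\phi$ has no zeros. Linear independence is thus preserved.

After scaling, the same holds for the reward $R'=\gamma^2(R+Z)$, which has a smooth, strictly positive density. For large $t$,
\[
\bP[|R'|>\gamma^{-t}]\le\bar F(t+1)+\bP\big[|Z|>(1-\gamma)\gamma^{-t-2}\big]\le\bar F(t),
\]
because $\bar F(t)-\bar F(t+1)\ge2/(t+1)^2$. Hence $R'$ satisfies \eqref{eq:tail}.
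\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} G.~Alsmeyer and F.~Buckmann. Stability of perpetuities in Markovian environment. \emph{J. Difference Equ. Appl.} 23 (2017). arXiv:1610.09965.

\bibitem{ABI} G.~Alsmeyer, D.~Buraczewski and A.~Iksanov. Null recurrence and transience of random difference equations in the contractive case. \emph{J. Appl. Probab.} 54 (2017). arXiv:1612.02148.

\bibitem{ABP} R.~Aoun, S.~Brofferio and M.~Peign\'e. Local contraction of stochastic affine recursions of $\bR^d$. arXiv:2611.08806, 2026.

\bibitem{BBE} M.~Babillot, P.~Bougerol and L.~Elie. The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. \emph{Ann. Probab.} 25 (1997), 478--493.

\bibitem{BDM} M.~G.~Bellemare, W.~Dabney and R.~Munos. A distributional perspective on reinforcement learning. In \emph{International Conference on Machine Learning}, 2017, 449--458.

\bibitem{BDR} M.~G.~Bellemare, W.~Dabney and M.~Rowland. \emph{Distributional Reinforcement Learning}. MIT Press, 2023.

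\bibitem{vdB} J.~van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152 (1993), 161--166.

\bibitem{BI} D.~Buraczewski and A.~Iksanov. Functional limit theorems for divergent perpetuities in the contractive case. \emph{Electron. Commun. Probab.} 20 (2015). arXiv:1411.2235.

\bibitem{DHKW} D.~Denisov, G.~Hinrichs, M.~Kolb and V.~Wachtel. Persistence of autoregressive sequences with logarithmic tails. \emph{Electron. J. Probab.} 27 (2022). arXiv:2203.14772.

\bibitem{GNS} J.~Gerstenberg, R.~Neininger and D.~Spiegel. On solutions of the distributional Bellman equation. \emph{Electron. Res. Arch.} 31 (2023). arXiv:2202.00081.

\bibitem{GM} C.~M.~Goldie and R.~A.~Maller. Stability of perpetuities. \emph{Ann. Probab.} 28 (2000), 1195--1218.

\bibitem{GHS} R.~B.~Griffiths, C.~A.~Hurst and S.~Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11 (1970), 790--795.

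\bibitem{Har} T.~E.~Harris. Transient Markov chains with stationary measures. \emph{Proc. Amer. Math. Soc.} 8 (1957), 937--942.

\bibitem{Kel} H.~G.~Kellerer. Ergodic behaviour of affine recursions I: criteria for recurrence and transience. Technical report, Universit\"at M\"unchen, 1992.

\bibitem{PW} M.~Peign\'e and W.~Woess. Stochastic dynamical systems with weak contractivity properties I. Strong and local contractivity. \emph{Colloq. Math.} 125 (2011). See also arXiv:1005.2265.

\bibitem{Ver} W.~Vervaat. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. \emph{Adv. Appl. Probab.} 11 (1979), 750--783.

\bibitem{ZG} A.~Zeevi and P.~W.~Glynn. Recurrence properties of autoregressive processes with super-heavy-tailed innovations. \emph{J. Appl. Probab.} 41 (2004), 639--653.

\bibitem{Zer} M.~P.~W.~Zerner. Recurrence and transience of contractive autoregressive processes and related Markov chains. \emph{Electron. J. Probab.} 23 (2018). arXiv:1608.01394.

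\end{thebibliography}

\end{document}
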